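\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SED}{\Sigma_{\rm ED}}
\newcommand{\Lya}{\mathcal L^{\rm Lya}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}

\begin{frontmatter}

\title{Assignability of dichotomy spectrum in infinite dimensions: classical Banach spaces and an index obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

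\begin{abstract}
We study bounded linear state feedback for discrete time-varying linear control systems on infinite-dimensional real Banach spaces. The coefficients of the free and closed-loop systems are required to be bounded with bounded inverses. Suppose that the state space is a Hilbert space, a space with a symmetric basis, $L^p[0,1]$ with $1\le p<\infty$, or $C[0,1]$. We prove that every nonempty compact set can be assigned as the dichotomy spectrum if and only if the system is uniformly completely controllable by controls depending linearly on the target. The closed loop can then be made kinematically equivalent to any prescribed system. This fails on general Banach spaces. On a sequence space with variable exponent in $[3,4]$ we construct, for every $h>0$, a $2$-periodic system which is controllable in the same sense and all of whose closed-loop spectra contain an interval of length $h$.
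\end{abstract}

\begin{keyword}
Time-varying systems \sep Dichotomy spectrum \sep Control systems \sep Kinematic equivalence \sep Banach spaces
\MSC[2020] 93B55 \sep 34D09 \sep 93C25 \sep 46B25
\end{keyword}

\end{frontmatter}

\section{Introduction}

The dichotomy spectrum of Sacker and Sell \cite{SS} takes the place of eigenvalues for time-varying linear systems. Its position decides uniform exponential stability, and its gaps give the invariant splittings on which the local nonlinear theory is built. The pole placement problem for a control system
\[
x_{n+1}=A_nx_n+B_nu_n
\]
therefore asks which sets occur as the dichotomy spectrum of $x_{n+1}=(A_n+B_nU_n)x_n$. Cuong and Doan \cite{CD} proved that on $\R^d$ uniform complete controllability allows one to assign any union of at most $d$ compact intervals. Their proof uses the triangularization of \cite{BCMNP}. For the converse implication in continuous time, see \cite{BCCD}.

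Here we ask whether the principle that controllability gives assignability is independent of the state space. For time-invariant pairs on Hilbert spaces there is a spectrum assignment theorem, see \cite{Eckstein,GRS}, and the upper Bohl exponent has been assigned in \cite{ZZ}. We know of no earlier result on assigning the dichotomy spectrum of infinite-dimensional time-varying systems. The finite triangularization is not available for them, and outside Hilbert spaces there is no positive Gramian either.

The answer depends on the geometry of the space. One must first require that the steering controls depend linearly on the target. This is necessary for assignability, and it is automatic if the controls lie in a Hilbert space. Under this hypothesis we prove that on Hilbert spaces, on spaces with a symmetric basis, on $L^p[0,1]$ ($1\le p<\infty$) and on $C[0,1]$, feedback produces every invertible system up to kinematic equivalence. In particular, in infinite dimensions it produces every nonempty compact spectrum, Cantor sets included. We then show that the word ``symmetric'' cannot be replaced by ``unconditional''. On a space $\ell^{p(\cdot)}$ with $3\le p(\cdot)\le4$ there is a controllable system for which no invertible closed loop has a finite spectrum. Its $A_n$ is a fixed permutation of coordinates and its $B_n$ are coordinate projections. The reason is a real-valued index which feedback cannot change and which forces exponential distortion.

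Section \ref{S2} recalls the dichotomy spectrum (Subsection \ref{S21}) and states the main results (Subsection \ref{S22}). In Section \ref{S3}, Subsections \ref{S31}--\ref{S33} construct the feedback and Subsection \ref{S34} constructs the index. The proofs are completed in Subsection \ref{S35}. The Appendix verifies the property of the classical spaces that is used in Subsection \ref{S33}.

\medskip\noindent
\textbf{Notations}: All Banach spaces are real, and the state space $X$ is nonzero. We write $L(X,Y)$ for the bounded operators from $X$ to $Y$, $L(X)=L(X,X)$, and $GL(X)$ for the invertible elements of $L(X)$. The set $\Lya(X)$ consists of the sequences $M=(M_n)_{n\in\Z}$ in $GL(X)$ with $\sup_n(\|M_n\|+\|M_n^{-1}\|)<\infty$.

\section{Preliminaries and main results}\label{S2}

\subsection{Dichotomy spectrum on a Banach space}\label{S21}

For $M\in\Lya(X)$, the evolution operator of $x_{n+1}=M_nx_n$ is given by $\Phi_M(n,n)=I$ and, for $m>n$, by $\Phi_M(m,n)=M_{m-1}\cdots M_n$ and $\Phi_M(n,m)=\Phi_M(m,n)^{-1}$.

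\begin{definition}[Dichotomy spectrum]
A real number $\gamma$ lies outside $\SED(M)$ if there are $C,\alpha>0$ and projections $P_n^\gamma\in L(X)$ with $P^\gamma_{n+1}M_n=M_nP^\gamma_n$ such that
\[
\begin{array}{ll}
\|\Phi_M(m,n)P_n^\gamma\|\le Ce^{(\gamma-\alpha)(m-n)}&\hbox{ for } m\ge n,\\[1ex]
\|\Phi_M(m,n)(I-P_n^\gamma)\|\le Ce^{(\gamma+\alpha)(m-n)}&\hbox{ for } m\le n.
\end{array}
\]
\end{definition}

The range of $P_n^\gamma$ consists of those $x$ for which $e^{-\gamma m}\Phi_M(m,n)x$ is bounded as $m\to\infty$. Its kernel is described in the same way with $m\to-\infty$. Hence the projections are unique, and
\begin{equation}\label{nested}
P_n^\gamma P_n^{\gamma'}=P_n^{\gamma'}P_n^\gamma=P_n^\gamma\qquad\hbox{for }\gamma<\gamma'\hbox{ outside }\SED(M).
\end{equation}
The same projections serve for all numbers close to $\gamma$, so they are constant on each component of the open set $\R\setminus\SED(M)$. They equal $I$ for large $\gamma$ and $0$ for large $-\gamma$. Thus $\SED(M)$ is nonempty and compact.

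Two sequences $M,M'\in\Lya(X)$ are \emph{kinematically equivalent} if $M_nT_n=T_{n+1}M'_n$ for some $T\in\Lya(X)$ and all $n$. In this case $\SED(M)=\SED(M')$.

\subsection{Setting and statement of the main results}\label{S22}

Let $X,Y$ be Banach spaces and consider
\begin{equation}\label{sys}
x_{n+1}=A_nx_n+B_nu_n,\qquad n\in\Z,
\end{equation}
where $A\in\Lya(X)$ and $(B_n)$ is bounded in $L(Y,X)$. A feedback $U=(U_n)$ is \emph{admissible} if it is bounded in $L(X,Y)$ and $A+BU\in\Lya(X)$. This is the class of feedbacks used in \cite{CD}.

\begin{definition}[Controllability]
System \eqref{sys} is \emph{uniformly completely controllable} if there are $K\in\N$ and $\alpha>0$ such that, for all $n\in\Z$ and $\xi\in X$, the equation
\[
\sum_{j=n}^{n+K-1}\Phi_A(n+K,j+1)B_ju_j=\xi
\]
has a solution with $\|u_j\|\le\alpha\|\xi\|$. It is \emph{linearly uniformly completely controllable} if the solution can be taken as $u_j=V_{n,j}\xi$ with $V_{n,j}\in L(X,Y)$ and $\|V_{n,j}\|\le\alpha$.
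\end{definition}

\begin{definition}[Assignability]
Let $\dim X=\infty$. The dichotomy spectrum of \eqref{sys} is \emph{assignable} if every nonempty compact subset of $\R$ equals $\SED(A+BU)$ for some admissible $U$.
\end{definition}

\begin{theorem}[Assignability on classical spaces]\label{Main1}
Let $Y$ be any Banach space. Let $X$ be infinite-dimensional and isomorphic to a Hilbert space, a space with a symmetric basis, $L^p[0,1]$ with $1\le p<\infty$, or $C[0,1]$. Then the following are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is linearly uniformly completely controllable.
\item[(ii)] For every $M\in\Lya(X)$ there is an admissible $U$ such that $A+BU$ is kinematically equivalent to $M$.
\item[(iii)] The dichotomy spectrum of \eqref{sys} is assignable.
\item[(iv)] There are admissible $U,U'$ with $\max\SED(A+BU)<\min\SED(A+BU')$.
\end{itemize}
The implication (iv)$\Rightarrow$(i) holds on every Banach space $X$.
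\end{theorem}

Spaces with a symmetric basis include $c_0$ and $\ell^p$ for $1\le p<\infty$. For a countable set $\Omega$ and a function $p:\Omega\to[3,4]$, let $\ell^{p(\cdot)}$ be the space of all $x\in\R^\Omega$ with
\[
\varrho(x):=\sum_{\omega\in\Omega}|x_\omega|^{p(\omega)}<\infty,\qquad\hbox{normed by }\ \|x\|:=\inf\{s>0:\varrho(x/s)\le1\}.
\]
This is a separable reflexive Banach space, and the unit vectors form a $1$-unconditional basis of it.

\begin{theorem}[Controllability without assignability]\label{Main2}
There is a function $p:\Omega\to[3,4]$ such that $X=Y=\ell^{p(\cdot)}$ has the following property. For every $h>0$ there is a linearly uniformly completely controllable system \eqref{sys}, with $A_n$ constant and $B_n$ of period $2$, such that $\SED(A+BU)$ contains an interval of length $h$ for every admissible $U$.
\end{theorem}

Theorem \ref{Main1} also identifies the spaces on which the hypothesis of \cite{CD} suffices with no linearity requirement.

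\begin{corollary}\label{Cor}
(a) Fix $Y$. Uniform complete controllability implies assignability for all systems \eqref{sys} on all infinite-dimensional $X$ if and only if $Y$ is isomorphic to a Hilbert space.

(b) Fix a separable infinite-dimensional $X$. Uniform complete controllability implies assignability for all systems \eqref{sys} with all $Y$ if and only if $X$ is isomorphic to $\ell^1$.
\end{corollary}

\begin{remark}
(i) The proof of (i)$\Rightarrow$(ii) for Hilbert spaces does not use the dimension. On $\R^d$, with $M$ diagonal, it gives the theorem of \cite{CD}.

(ii) On the other spaces of Theorem \ref{Main1} we prove more than (ii). The closed-loop evolution operators over consecutive intervals of length $90K$ can be prescribed exactly, see Proposition \ref{PropS}.

(iii) We do not characterize all Banach spaces on which (i) implies (iii). Also, Theorem \ref{Main2} concerns admissible feedback and is not an obstruction to stabilization.
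\end{remark}

\section{Proof of the main results}\label{S3}

We first turn the construction of a feedback into a factorization problem in $GL(X)$. The difficulty is to keep every factor invertible while using a number of factors that does not depend on the target. On Hilbert spaces this is done by positivity. On the other spaces we produce a large dilation on one complemented copy of $X$ and use it to amplify small perturbations of the identity. For Theorem \ref{Main2} we construct a homomorphism $GL(X)\to\R$ which vanishes on all available factors.

\subsection{Reduction to a factorization problem}\label{S31}

In Subsections \ref{S31}--\ref{S33}, system \eqref{sys} is linearly uniformly completely controllable. Fix a multiple $N$ of $K$ and an interval $[n_0,n_0+N)$ with $n_0=mN$. We call a quantity \emph{bounded} if it has a bound independent of $m$. Divide the interval into consecutive \emph{windows} of length $K$. For $j$ in the window $[n,n+K)$ put
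\[
V_j:=V_{n,j}\Phi_A(n+K,n_0),\qquad R_j:=\Phi_A(n_0,j+1)B_jV_j .
\]
These operators are bounded, and $\sum_jR_j=I$ on each window. For $W_j\in L(X)$, the feedback $U_j=V_jW_j\Phi_A(n_0,j)$ gives
\[
A_j+B_jU_j=\Phi_A(j+1,n_0)(I+R_jW_j)\Phi_A(n_0,j).
\]
We say that $S$ is \emph{realized} on some consecutive windows if it is the product of the factors $I+R_jW_j$ over these windows, later factors standing on the left, with $W_j$ and $(I+R_jW_j)^{-1}$ bounded. If $S$ is realized on the whole interval, then
\begin{equation}\label{block}
\Phi_{A+BU}(n_0+N,n_0)=\Phi_A(n_0+N,n_0)S.
\end{equation}
Doing this for every $m$ gives an admissible feedback.

Suppose that on a window $[n,n+K)$ we have
\begin{equation}\label{path}
S_n=I,\qquad S_{j+1}=S_j+R_jZ_j,\qquad\hbox{with all $Z_j$ and $S_j^{-1}$ bounded.}
\end{equation}
Then $S_{n+K}$ is realized on this window, since $W_j=Z_jS_j^{-1}$ gives $I+R_jW_j=S_{j+1}S_j^{-1}$.

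Finally, $A+BU$ is kinematically equivalent to $M$ as soon as there is $(T_m)\in\Lya(X)$ with
\begin{equation}\label{blockeq}
\Phi_{A+BU}((m+1)N,mN)\,T_m=T_{m+1}\,\Phi_M((m+1)N,mN),\qquad m\in\Z.
\end{equation}
Indeed, at time $n\in[mN,(m+1)N)$ one uses the transformation $\Phi_{A+BU}(n,mN)T_m\Phi_M(mN,n)$.

\subsection{Hilbert spaces}\label{S32}

The use of positive operators below is modelled on covariance steering \cite{CGP}. See \cite{LZT} for its application to transition matrices in finite dimensions.

\begin{proposition}\label{PropH}
Let $X$ be a Hilbert space of any dimension. For every $M\in\Lya(X)$ there is an admissible $U$ such that $A+BU$ is kinematically equivalent to $M$.
\end{proposition}

\begin{proof}
Take $N=K$ and put $G_j=\sum_{n_0\le i<j}R_iR_i^*$ and $G=G_{n_0+K}$. Since $\sum R_i^*=I$, we have $G\ge K^{-1}I$. Let $H$ be positive, with $H$ and $H^{-1}$ bounded. Then $H\ge\eta G^{-1}$ for some $\eta\in(0,1]$ independent of $m$. Put
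\[
S_j=I+G_j(H-G^{-1}).
\]
From $0\le G_j\le G$ we get $0\le G_j^{1/2}G^{-1}G_j^{1/2}\le I$, and so
\[
I+G_j^{1/2}(H-G^{-1})G_j^{1/2}\ge\eta I.
\]
The identity
\begin{equation}\label{abba}
(I+ab)^{-1}=I-a(I+ba)^{-1}b
\end{equation}
shows that $S_j^{-1}$ exists and is bounded. By \eqref{path} and \eqref{block}, the closed-loop evolution operator over the window can be made equal to $\Lambda H$, where $\Lambda=\Phi_A(n_0+K,n_0)G$.

Let $\Psi=\Phi_M(n_0+K,n_0)$. We solve $\Lambda HT_m=T_{m+1}\Psi$ with orthogonal operators $T_m$, starting from $T_0=I$. For $m\ge0$, given $T_m$, put $|\Lambda|=(\Lambda^*\Lambda)^{1/2}$ and
\[
H=|\Lambda|^{-1}\big(|\Lambda|T_m\Psi^*\Psi T_m^*|\Lambda|\big)^{1/2}|\Lambda|^{-1}.
\]
Then $H\Lambda^*\Lambda H=T_m\Psi^*\Psi T_m^*$, so $T_{m+1}:=\Lambda HT_m\Psi^{-1}$ is orthogonal. For $m<0$, given $T_{m+1}$, put $Z=\Lambda^{-1}T_{m+1}\Psi$, $H=(ZZ^*)^{1/2}$ and $T_m=H^{-1}Z$. In both cases $H^{\pm1}$ are bounded, so \eqref{blockeq} holds.
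\end{proof}

\subsection{Spaces with scalar compressions}\label{S33}

\begin{definition}
The space $X$ has \emph{property (S)} if there is $\kappa\ge1$ with the following property. For every finite set $\mathcal Q\subset L(X)$ and every $\eps>0$ there are $E_1,E_2,F_1,F_2\in L(X)$ of norm at most $\kappa$, and numbers $\lambda_Q$, such that
\[
F_iE_j=\delta_{ij}I,\qquad\|F_iQE_j-\delta_{ij}\lambda_QI\|\le\eps\qquad(i,j\in\{1,2\},\ Q\in\mathcal Q).
\]
\end{definition}

Smallness of operator blocks was used by Mityagin \cite{Mityagin} to study the homotopy type of $GL(X)$. We use it to factorize with a fixed number of prescribed factors. We also need Whitehead's identity: for an invertible operator $v$,
\begin{equation}\label{Wh}
\mat{v}{0}{0}{v^{-1}}=\mat{I}{0}{-v^{-1}}{I}\mat{I}{v-I}{0}{I}\mat{I}{0}{I}{I}\mat{I}{v^{-1}-I}{0}{I}.
\end{equation}

\begin{proposition}[Exact assignment of evolution operators]\label{PropS}
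Let $X$ have property (S) and let $N=90K$. For every $(H_m)\in\Lya(X)$ there is an admissible $U$ such that
\[
\Phi_{A+BU}((m+1)N,mN)=H_m\qquad\hbox{for all }m\in\Z.
\]
\end{proposition}

\begin{proof}
By \eqref{block} we must realize $g=\Phi_A(n_0,n_0+N)H_m$ on $90$ windows. Let $\mathcal Q$ consist of $g$, $g^{-1}$, all $R_j$, and all partial sums $Q_j=R_n+\dots+R_{j-1}$, $n\le j\le n+K$, of all the windows $[n,n+K)$. Apply property (S) with a small $\eps$, which will be fixed at the end independently of $m$. The bounds in Steps 1 and 2 do not depend on $\eps$ once it is small enough.

Put $X_0=\ker F_1$ and identify $X$ with $X\oplus X_0$ by $x\mapsto(F_1x,\,x-E_1F_1x)$. A \emph{transvection} is an operator $I+E_1b$ with $bE_1=0$, or $I+aF_1$ with $F_1a=0$. These are the upper and lower triangular block matrices with identities on the diagonal. A \emph{column operation} is a block matrix $\left(\begin{smallmatrix}k&0\\c&I\end{smallmatrix}\right)$ with $k\in GL(X)$.

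\medskip\noindent
\emph{Step 1: $g$ is a product of nine transvections and column operations, all bounded with bounded inverses.}
Put $\mu=1-\lambda_g$, $b=F_2g^{-1}(I-E_1F_1)$ and
\[
g_1=(I+E_1b)\,g\,(I+\mu E_2F_1).
\]
The two outer factors are transvections. The upper left block of $g_1$ is
\[
k=F_1g_1E_1=\mu I+(I-F_2g^{-1}E_1)(F_1gE_1+\mu F_1gE_2)=I+O(\eps).
\]
Thus $\|k^{-1}\|\le2$ for small $\eps$. Block elimination gives
\[
g_1=\mat{k}{0}{*}{I}\mat{I}{0}{0}{w}\mat{I}{*}{0}{I},
\]
with bounded entries, $w\in GL(X_0)$ and $w^{-1}$ bounded.

The first summand $X$ itself splits as $E_1X\oplus X_0$. Let $\hat w=I\oplus w\in GL(X)$ with respect to this splitting. Then
\[
\mat{I}{0}{0}{w}=\mat{\hat w}{0}{0}{I}\mat{\hat w^{-1}}{0}{0}{w}.
\]
The first factor is a column operation. The second is a product of four transvections, by \eqref{Wh} applied to the two copies of $X_0$ with $v=w^{-1}$. Altogether there are $2+2+1+4=9$ factors.

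\medskip\noindent
\emph{Step 2: each of these column operations is a bounded transvection times an operator realized on one window, which may be any window.}
Since $\sum R_j=I$ on the window, $|\sum\lambda_{R_j}-1|\le K\eps$. For small $\eps$, some $j$ in the window therefore satisfies $\|(F_1R_jE_1)^{-1}\|\le4K$. Given the column operation $\left(\begin{smallmatrix}k&0\\c&I\end{smallmatrix}\right)$, take
\[
W_j=E_1(F_1R_jE_1)^{-1}(k-I)F_1,
\]
and $W_i=0$ at the other times of the window. This realizes $\left(\begin{smallmatrix}k&0\\c'&I\end{smallmatrix}\right)$ for some bounded $c'$, and
\[
\mat{k}{0}{c}{I}=\mat{I}{0}{(c-c')k^{-1}}{I}\mat{k}{0}{c'}{I}.
\]

\medskip\noindent
\emph{Step 3: each transvection from Steps 1 and 2 is realized on any nine consecutive windows.}
By \eqref{path} with $S_j=I+Q_jZ$, the operator $I+Z$ is realized on a window whenever $Z$ and all $(I+Q_jZ)^{-1}$ are bounded. We use this in two ways.

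First, there is $\delta>0$, independent of $m$ and $\eps$, such that $I+Z$ is realized on any window whenever $\|Z\|\le\delta$.

Second, let $t\ge1$ and $\eps t\le1/2$. If $|s|\le t$, then $\|sF_2Q_jE_1\|\le1/2$. By \eqref{abba}, $I+sQ_jE_1F_2$ has an inverse bounded in terms of $t$. So $I+sE_1F_2$ is realized on any window, and the same holds for $I+sE_2F_1$. By \eqref{Wh} with $v=tI$, the operator
\[
D=tE_1F_1+t^{-1}E_2F_2+(I-E_1F_1-E_2F_2)
\]
is realized on any four consecutive windows, and so is $D^{-1}$.

Since $DE_1=tE_1$ and $F_1D=tF_1$, we have
\[
I+E_1b=D\,(I+t^{-1}E_1bD)\,D^{-1},\qquad I+aF_1=D^{-1}(I+t^{-1}DaF_1)\,D.
\]
When $bE_1=0$ and $F_1a=0$, the operators $bD$ and $Da$ are bounded independently of $t\ge1$. We can therefore fix $t$, independently of $m$ and $\eps$, so that the middle factors are within $\delta$ of $I$ for all transvections from Steps 1 and 2. We then fix $\eps\le1/(2t)$ small enough for those two steps. Each transvection is now realized on $4+1+4$ windows.

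\medskip
Each of the nine factors of $g$ needs at most ten windows. On unused windows we take $W_j=0$.
\end{proof}

\subsection{An index on a variable exponent space}\label{S34}

For $L\ge1$ choose an integer $d_L$ so large that $\eta_L:=80/\log d_L$ satisfies $(L+1)\eta_L\le2^{-L-2}$. Let
\[
\Omega=\{(L,j,a):L\ge1,\ j\in\Z,\ 1\le a\le d_L\},
\]
and give the coordinate $(L,j,a)$ the exponent
\[
p_{L,j}=3+2^{-L}+\eta_L\max\{-L-1,\min\{j,L+1\}\}.
\]
The exponents of level $L$ lie in $[3+\frac34 2^{-L},3+\frac54 2^{-L}]$. These intervals are disjoint and contained in $[3,4]$. In this subsection $X=\ell^{p(\cdot)}$, and $C$ denotes absolute constants. Note that $\|x\|\le1$ if and only if $\varrho(x)\le1$.

Let $J$ be the shift $e_{L,j,a}\mapsto e_{L,j+1,a}$. It does not decrease exponents, so $\|J\|\le1$. Its inverse lowers the exponent by $\eta_L$ on $(2L+2)d_L$ coordinates of level $L$ and preserves it on the others. On a coordinate where it is lowered,
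\[
|x_\omega|^{p(\omega)-\eta_L}\le e^{80}|x_\omega|^{p(\omega)}+d_L^{-3},
\]
as one sees by comparing $|x_\omega|$ with $1/d_L$. Since $\sum_L(2L+2)d_L^{-2}<\infty$, we obtain $J\in GL(X)$.

We now fix $L$ and write $d=d_L$ and $p_j=p_{L,j}$. For $-L-1\le k\le L$, let $\Pi_{\le k}$ be the coordinate projection onto $\{\omega\in\Omega:p(\omega)\le p_k\}$, and let $\Pi_{>k}=I-\Pi_{\le k}$. These projections involve all levels. For $|j|\le L$, the projection $\Pi_j=\Pi_{\le j}-\Pi_{\le j-1}$ has as its range the block $(L,j,\cdot)$, which is isometric to $\ell^{p_j}_d$. We regard $\Pi_iT\Pi_j$ as a $d\times d$ matrix. For any finite matrix $R$, let $|R|_1$ be the sum of its Euclidean singular values divided by $d$.

\begin{lemma}\label{Decay}
For $S,T\in L(X)$, $|i|,|j|\le L$ and $-L-1\le k\le L$,
\begin{align}
|\Pi_iS\,\Pi_{\le k}T\,\Pi_j|_1&\le Ce^{k-j}\|S\|\|T\|,\label{d1}\\
|\Pi_iS\,\Pi_{>k}T\,\Pi_j|_1&\le Ce^{i-k}\|S\|\|T\|.\label{d2}
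\end{align}
\end{lemma}

\begin{proof}
Assume $\|S\|,\|T\|\le1$. Let $\Pi$ be $\Pi_{\le k}$ or $\Pi_{>k}$, and let $R=(r_{ab})=\Pi_iS\,\Pi T\,\Pi_j$. Each row of $R$ is a functional of norm at most $1$ on $\ell_d^{p_j}$, and the conjugate exponent of $p_j$ is at most $3/2$. Thus $|r_{ab}|\le1$ and $\sum|r_{ab}|^{3/2}\le d$. By the Cauchy--Schwarz and H\"older inequalities,
\begin{equation}\label{interp}
|R|_1\le\Big(\frac1d\sum r_{ab}^2\Big)^{1/2}\le\Big(\frac1d\sum r_{ab}^4\Big)^{1/10}\le1.
\end{equation}
So we may assume $k<j$ in \eqref{d1} and $k>i$ in \eqref{d2}.

Let $y_1,\dots,y_d\in X$ be the images under $\Pi T$ of the unit vectors of block $j$, and put $\sigma_\omega=(\sum_by_{b,\omega}^2)^{1/2}$. For independent random signs $\epsilon_b$, real numbers $t_b$ and $q\ge2$,
\begin{equation}\label{signs}
\E\Big|\sum_b\epsilon_bt_b\Big|^q\ge\Big(\sum_bt_b^2\Big)^{q/2}\ge\sum_b|t_b|^q.
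\end{equation}
Since $\|\sum\epsilon_by_b\|\le d^{1/p_j}$, it follows that
\begin{equation}\label{square}
\sum_\omega\big(d^{-1/p_j}\sigma_\omega\big)^{p(\omega)}\le1.
\end{equation}

\emph{Proof of \eqref{d1}.} Here $p(\omega)\le p_k$ on the supports of the $y_b$. So \eqref{signs} and \eqref{square} give $\sum_b\varrho(y_b)\le d^{p_k/p_j}$. As $\|y_b\|\le1$ and all exponents are at most $4$, we have $\sum_ar_{ab}^4\le\|y_b\|^4\le\varrho(y_b)$. Hence
\[
\frac1d\sum r_{ab}^4\le d^{-(p_j-p_k)/p_j}\le e^{-20(j-k)},
\]
and \eqref{interp} gives \eqref{d1}.

\emph{Proof of \eqref{d2}.} Here $p(\omega)\ge p_k>p_i$ on the supports of the $y_b$. Let $\xi_1,\dots,\xi_d$ be independent symmetric random variables with values in $\{0,\pm1\}$, each nonzero with probability $d^{-1/2}$. Rosenthal's inequality \cite{Rosenthal} states that, for $3\le q\le4$,
\[
\E\Big|\sum_b\xi_bt_b\Big|^q\le C\Big(d^{-1/2}\sum_b|t_b|^q+\Big(d^{-1/2}\sum_bt_b^2\Big)^{q/2}\Big).
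\]
Put $s=d^{1/(2p_k)}$ and $y=s^{-1}\sum\xi_by_b$. Applying the inequality in each coordinate gives
\[
\E\varrho(y)\le C\Big(d^{-1/2}s^{-p_k}\sum_b\varrho(y_b)+\sum_\omega\big(d^{-1/4}s^{-1}\sigma_\omega\big)^{p(\omega)}\Big).
\]
The first term in the bracket is at most $1$, because $\varrho(y_b)\le1$. The second is at most $1$ by \eqref{square}, because $d^{-1/4}s^{-1}\le d^{-3/8}\le d^{-1/p_j}$. All exponents on the support of $y$ exceed $p_i$, so $\|y\|^{p_i}\le1+\varrho(y)$. Using \eqref{signs} conditionally on the $|\xi_b|$, we obtain
\[
d^{-1/2}\sum|r_{ab}|^{p_i}\le\E\|R\xi\|_{p_i}^{p_i}\le s^{p_i}\,\E\|y\|^{p_i}\le Cs^{p_i}.
\]
Therefore
\[
\frac1d\sum r_{ab}^4\le Cd^{-(p_k-p_i)/(2p_k)}\le Ce^{-10(k-i)},
\]
and \eqref{interp} gives \eqref{d2}.
\end{proof}

Let $B^-$ and $B^+$ be the coordinate projections onto $\{(L,j,a)\in\Omega:j\le0\}$ and $\{(L,j,a)\in\Omega:j>0\}$.

The formula for the index below is a normalized form of the index of a pair of projections \cite{ASS} and of Kitaev's flow \cite[Appendix C]{Kitaev}. That transport between non-isomorphic summands can disconnect $GL(X)$ goes back to Douady \cite{Douady}. The essential point for us is the logarithmic bound (c).

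\begin{proposition}[The index]\label{Index}
There is a homomorphism $f:GL(X)\to(\R,+)$ such that
\begin{itemize}
\item[(a)] $f(J)=1$, and $f(\exp H)=0$ for all $H\in L(X)$;
\item[(b)] $f(T)=0$ if $T\in GL(X)$ has the form $I+B^-W$ or $I+B^+W$ with $W\in L(X)$;
\item[(c)] $f(T)\le8\log(\|T\|\|T^{-1}\|)+C$ for all $T\in GL(X)$.
\end{itemize}
\end{proposition}

\begin{proof}
For fixed $L$ put $\chi=\sum_{|i|\le L}\Pi_i$ and $\tau(T)=d^{-1}\tr(\chi T\chi)$. For $T\in GL(X)$ let
\begin{equation}\label{GT}
G_T=\Pi_{\le0}-T^{-1}\Pi_{\le0}T=\Pi_{\le0}T^{-1}\Pi_{>0}T-\Pi_{>0}T^{-1}\Pi_{\le0}T,
\end{equation}
and define
\begin{equation}\label{fL}
f_L(T):=\tau(G_T)=\sum_{i=-L}^0\tau(\Pi_iT^{-1}\Pi_{>0}T\Pi_i)-\sum_{i=1}^L\tau(\Pi_iT^{-1}\Pi_{\le0}T\Pi_i).
\end{equation}
No term changes if $T^{\pm1}$ is replaced by $T^{\pm1}-I$. Lemma \ref{Decay} thus gives
\begin{equation}\label{quad}
|f_L(T)|\le C\|T-I\|\|T^{-1}-I\|.
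\end{equation}
Fix a free ultrafilter on $\N$ and let $f(T)$ be the limit of $f_L(T)$ along it.

\medskip\noindent
\emph{Step 1: $f$ is a homomorphism.}
We have $G_{ST}=G_T+T^{-1}G_ST$. By cyclicity of the trace on the range of $\chi$,
\[
f_L(ST)-f_L(T)-f_L(S)=\tau\big(T^{-1}(I-\chi)G_ST\big)-\tau\big(G_ST(I-\chi)T^{-1}\big).
\]
Insert $I-\chi=\Pi_{\le-L-1}+\Pi_{>L}$ and the last expression in \eqref{GT} for $G_S$. Each resulting product contains both $\Pi_{\le0}$ and $\Pi_{>0}$, and one of $\Pi_{\le-L-1}$ and $\Pi_{>L}$. By Lemma \ref{Decay}, the norm $|\cdot|_1$ of its $i$th diagonal block is at most a constant, depending on $S$ and $T$, times
\[
\min\{e^{-|i|},e^{|i|-L}\}\le e^{-L/2}.
\]
So the right-hand side is $O(Le^{-L/2})$, and $f(ST)=f(S)+f(T)$.

\medskip\noindent
\emph{Step 2: proof of (a) and (b).}
The shift preserves each level, so $G_J=\Pi_0$ and $f(J)=1$. By \eqref{quad}, $f(\exp H)=nf(\exp(H/n))=O(1/n)$ as $n\to\infty$. This proves (a).

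Let $T=I+B^-W$ be invertible. Then $\Pi_iT^{\pm1}=\Pi_i$ for $1\le i\le L$. Hence the second sum in \eqref{fL} vanishes, and in the first sum $\Pi_{>0}$ may be replaced by $\Pi_{>L}$. By \eqref{d2}, $f_L(T)=O(e^{-L})$. If $T=I+B^+W$, the first sum vanishes, and in the second $\Pi_{\le0}$ may be replaced by $\Pi_{\le-L-1}$. Then \eqref{d1} gives the same estimate. This proves (b).

\medskip\noindent
\emph{Step 3: proof of (c).}
Put $c_T=\|T\|\|T^{-1}\|$. Fix an integer $n\ge0$, let $L>n$, and define
\[
Z=T^{-1}\Pi_{\le n}T,\qquad\chi_+=\Pi_1+\dots+\Pi_L,\qquad Z_+=\chi_+Z\chi_+.
\]
We view $Z_+$ as a matrix on the range of $\chi_+$. Since $J^n\Pi_{\le0}J^{-n}=\Pi_{\le n}$, estimate \eqref{d2} gives
\begin{equation}\label{shifted}
f_L(J^{-n}T)=\sum_{i=-L}^0\tau(\Pi_iT^{-1}\Pi_{>n}T\Pi_i)-\frac{\tr Z_+}{d}\le Cc_Te^{-n}-\frac{\tr Z_+}{d}.
\end{equation}

We show that $Z_+$ is close enough to an idempotent for its trace to be almost nonnegative. Using $Z^2=Z$ and $\chi_+\Pi_{\le0}=0$, we get
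\[
Z_+-Z_+^2=\chi_+(I-Z)\Pi_{\le0}(I-Z)\chi_++\chi_+Z\,\Pi_{>L}Z\chi_+.
\]
Here $I-Z=T^{-1}\Pi_{>n}T$. By Lemma \ref{Decay}, for $1\le i,j\le L$,
\[
|\Pi_i(Z_+-Z_+^2)\Pi_j|_1\le Cc_T^2\big(\min\{e^{-j},e^{i-n}\}+\min\{e^{n-j},e^{i-L}\}\big).
\]
Multiplying the block $(i,j)$ by $e^{(j-i)/2}$ is a similarity transformation. Since $\min\{u,v\}\le u^{3/4}v^{1/4}$, the new blocks have norm $|\cdot|_1$ at most
\[
Cc_T^2\,e^{-(i+j)/4}\big(e^{-n/4}+e^{(3n-L)/4}\big).
\]
The sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values. If $\zeta$ runs over the complex eigenvalues of $Z_+$, with multiplicity, we therefore have
\[
\frac1d\sum_\zeta|\zeta-\zeta^2|\le Cc_T^2\big(e^{-n/4}+e^{(3n-L)/4}\big).
\]
Every complex number satisfies $-\operatorname{Re}\zeta\le|\zeta-\zeta^2|$, because $|1-\zeta|\ge1$ when $\operatorname{Re}\zeta\le0$. So $-d^{-1}\tr Z_+$ has the same upper bound. Passing to the limit in \eqref{shifted}, we find
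\[
f(T)-n=f(J^{-n}T)\le Cc_T^2e^{-n/4}.
\]
The choice $n=\lceil8\log c_T\rceil$ proves (c).
\end{proof}

\subsection{Proof of the main results}\label{S35}

\begin{proof}[Proof of Theorem \ref{Main1}]
All four statements are invariant under isomorphisms of $X$.

(i)$\Rightarrow$(ii). For Hilbert spaces this is Proposition \ref{PropH}. The other spaces have property (S) by Lemma \ref{Examples}. Proposition \ref{PropS} with $H_m=\Phi_M((m+1)N,mN)$ then gives \eqref{blockeq} with $T_m=I$.

(ii)$\Rightarrow$(iii). Each of the spaces splits as $X_1\oplus X_2$, where $X_1$ has an infinite unconditional basis $(e_i)$. Indeed, one can take for $X_1$ a copy of $\ell^2$, the whole space, a copy of $\ell^p$, or a copy of $c_0$, respectively. Let $\Sigma\subset\R$ be nonempty and compact, and let $(\lambda_i)$ be a dense sequence in $\Sigma$. Let $M$ be the constant sequence acting by $e_i\mapsto e^{\lambda_i}e_i$ on $X_1$ and by $e^{\lambda_1}I$ on $X_2$.

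For $\gamma\notin\Sigma$, unconditionality shows that splitting according to the sign of $\lambda_i-\gamma$ gives a dichotomy. Each $\lambda_i$ lies in $\SED(M)$, since the system shifted by $\lambda_i$ has a nonzero solution bounded on $\Z$. As $\SED(M)$ is closed, it equals $\Sigma$. Now apply (ii) to $M$.

(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i). Here $X$ is arbitrary. Put $M=A+BU$ and $M'=A+BU'$, and choose $\gamma$ strictly between the two spectra. The projections at $\gamma$ are $I$ for $M$ and $0$ for $M'$. Hence, for some $K$ and all $n$,
\[
\|\Phi_{M'}(n,n+K)\|\,\|\Phi_M(n+K,n)\|\le\tfrac12.
\]
So the operators $\Delta_n=\Phi_{M'}(n+K,n)-\Phi_M(n+K,n)$ have uniformly bounded inverses. By variation of constants,
\[
\Delta_n=\sum_{j=n}^{n+K-1}\Phi_A(n+K,j+1)B_j\big(U'_j\Phi_{M'}(j,n)-U_j\Phi_M(j,n)\big).
\]
Multiplying on the right by $\Delta_n^{-1}$ gives the operators $V_{n,j}$.
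\end{proof}

\begin{proof}[Proof of Theorem \ref{Main2}]
Take the space of Subsection \ref{S34} and an integer $k\ge8h$. Put
\[
A_n=J^k,\qquad B_n=B^-\ \hbox{ for even }n,\qquad B_n=B^+\ \hbox{ for odd }n.
\]
For even $n$, the controls $u_n=J^{-k}B^-\xi$ and $u_{n+1}=\xi$ steer $0$ to $B^-\xi+B^+\xi=\xi$. Any three consecutive times contain such a pair, and $J$ is invertible. So the system is linearly uniformly completely controllable with $K=3$.

Let $U$ be admissible and $M=A+BU$. Then $M_n=(I+B_nU_nJ^{-k})J^k$, and Proposition \ref{Index} gives
\begin{equation}\label{flux}
f(\Phi_M(n,0))=kn\qquad\hbox{for }n\ge0.
\end{equation}

Suppose that every component of $\SED(M)$ has length less than $h$. Each component then lies in an open interval of length less than $h$ whose endpoints are outside $\SED(M)$. Take a finite subcover, subdivide at all its endpoints, and keep the pieces that meet $\SED(M)$. This gives disjoint intervals $(\alpha_i,\beta_i)$, $1\le i\le r$, which cover $\SED(M)$ and have endpoints outside it, with $h':=\max_i(\beta_i-\alpha_i)<h$.

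By \eqref{nested} and the remarks following it, the operators $P_{n,i}=P_n^{\beta_i}-P_n^{\alpha_i}$ are invariant projections which annihilate each other and sum to $I$. For $n\ge0$ and a constant $C_1$, they satisfy
\[
\|\Phi_M(n,0)P_{0,i}\|\le C_1e^{\beta_in},\qquad\|P_{0,i}\Phi_M(0,n)\|\le C_1e^{-\alpha_in}.
\]
Define
\[
T_n=\Phi_M(n,0)\exp\Big(-n\sum_{i=1}^r\alpha_iP_{0,i}\Big).
\]
Then $\|T_n\|\le rC_1e^{h'n}$ and $\|T_n^{-1}\|\le rC_1$. By \eqref{flux} and Proposition \ref{Index}(a),(c),
\[
8hn\le kn=f(T_n)\le8h'n+O(1)\qquad\hbox{as }n\to\infty.
\]
This contradicts $h'<h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Let \eqref{sys} be uniformly completely controllable. Suppose first that $Y$ is a Hilbert space. Then $X$ is isomorphic to a quotient of $Y^K$, hence to a Hilbert space. The controls of least norm in $Y^K$ depend linearly on $\xi$ and have norm at most $\alpha\sqrt K\|\xi\|$. If instead $X=\ell^1$, choose controls for each unit vector and extend linearly. In both cases Theorem \ref{Main1} applies.

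Conversely, let $B\in L(Y,X)$ be surjective. The system $x_{n+1}=x_n+Bu_n$ is uniformly completely controllable by the open mapping theorem. If its spectrum is assignable, then (iv)$\Rightarrow$(i) shows that $B$ has a bounded linear right inverse.

If $Y$ is not isomorphic to a Hilbert space, it has an uncomplemented closed subspace $Y_0$, by the theorem of Lindenstrauss and Tzafriri \cite{LT}. Then $Y/Y_0$ is infinite-dimensional and the quotient map has no such inverse. This proves (a).

Every separable $X$ is a quotient of $\ell^1$, and a right inverse embeds it as a complemented subspace of $\ell^1$. By Pe\l czy\'nski's theorem, every infinite-dimensional complemented subspace of $\ell^1$ is isomorphic to $\ell^1$, see \cite{AK}. This proves (b).
\end{proof}

\section{Appendix}

Compressing an operator to nearly a scalar is a known technique in the theory of primary Banach spaces. In particular, the random Haar construction below follows the method of \cite{LMMS,LS}. We give proofs because we need several operators at once, with a uniform constant $\kappa$. The classical isomorphisms used here can be found in \cite{AK}.

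\begin{lemma}\label{Examples}
Infinite-dimensional spaces with a symmetric basis, the spaces $L^p[0,1]$ with $1\le p<\infty$, and $C[0,1]$ have property (S).
\end{lemma}

\begin{proof}
Property (S) is invariant under isomorphisms, and each of these spaces is isomorphic to its square. It therefore suffices to find, for a finite set $\mathcal Q$, operators $E,F$ of norm at most $2$ such that $FE=I$ and every $FQE$, $Q\in\mathcal Q$, is as close to a scalar as we wish. Composing $E$ and $F$ with the injections and projections of a fixed isomorphism $X\cong X\oplus X$ then gives $E_i$ and $F_i$.

\medskip\noindent
\emph{Case 1: a symmetric basis $(e_a)$.}
After renorming, the basis is normalized and $1$-symmetric. We choose $a_1<b_1<a_2<b_2<\dots$ so that $v_n=e_{a_n}-e_{b_n}$ and $v_n^*=\frac12(e_{a_n}^*-e_{b_n}^*)$ satisfy
\[
|v_m^*(Qv_n)|+|v_n^*(Qv_m)|\le\eps4^{-n}\qquad(m<n,\ Q\in\mathcal Q).
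\]
This is possible by induction. The coordinates of $Qv_m$ tend to zero, which controls the second term. The vectors $(v_m^*(Qe_a))_{m<n,\,Q\in\mathcal Q}$, $a\in\N$, form a bounded sequence in a finite-dimensional space, so two of them with large indices are close. This controls the first term.

After passing to a subsequence, $|v_n^*(Qv_n)-\lambda_Q|\le\eps$ for all $n$ and suitable numbers $\lambda_Q$. Put $Ee_n=v_n$ and $Fx=\sum v_n^*(x)e_n$. Then $\|E\|\le2$, $\|F\|\le1$, $FE=I$ and $\|FQE-\lambda_QI\|\le2\eps$.

\medskip\noindent
\emph{Case 2: $L^p[0,1]$.}
We work on the isomorphic subspace of functions with mean zero. It has the Haar basis $(h_\iota)$, indexed by dyadic intervals $\iota$ and normalized by $|h_\iota|=1_\iota$. Write $\iota^\pm=\{h_\iota=\pm1\}$ and $\langle u,v\rangle=\int uv$. If $|\iota|=|\iota'|=2^{-n}$, then $|\langle Qh_\iota,h_{\iota'}\rangle|\le2^{-n}\|Q\|$. Hence, along one subsequence of $n$ and for all $Q\in\mathcal Q$, the functions
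\[
\phi_{Q,n}=\sum_{|\iota|=2^{-n}}2^n\langle Qh_\iota,h_\iota\rangle1_\iota
\]
converge weak$^*$ in $L^\infty$ to some $\phi_Q$.

We construct functions $g_\iota$ and sets $\Gamma_\iota$ in the usual order of the dyadic intervals, starting with $\Gamma_{[0,1)}=[0,1)$. Given $\Gamma_\iota$, put
\[
g_\iota=\sum_{\nu\subset\Gamma_\iota,\ |\nu|=2^{-n}}\epsilon_\nu h_\nu,\qquad\Gamma_{\iota^\pm}=\{g_\iota=\pm1\},
\]
where the signs $\epsilon_\nu$ and a large $n$ in the subsequence are to be chosen. Then $|\Gamma_\iota|=|\iota|$. Let $m_\iota$, which depends on $Q$, be the mean of $\phi_Q$ on $\Gamma_\iota$.

For random signs, $\langle Qg_\iota,g_\iota\rangle$ has expectation $\int_{\Gamma_\iota}\phi_{Q,n}$, which tends to $|\iota|m_\iota$. Its variance is at most
\[
2\sum_{\nu,\nu'}\langle Qh_\nu,h_{\nu'}\rangle^2\le2\|Q\|2^{-n}\sum_\nu\|Qh_\nu\|_{L^1}\le2\|Q\|^22^{-n/p}.
\]
Moreover, $\langle u,g_\iota\rangle\to0$ for each $u\in L^1$, uniformly in the signs. So we can choose $n$ and the signs to make the following numbers as small as we like, for all $Q\in\mathcal Q$ and all earlier $\iota'$:
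\[
\langle Qg_\iota,g_\iota\rangle-|\iota|m_\iota,\qquad\langle Qg_\iota,g_{\iota'}\rangle,\qquad\langle Qg_{\iota'},g_\iota\rangle,\qquad\delta_\iota:=|\iota|^{-1}\langle\phi_Q,g_\iota\rangle.
\]

The family $(g_\iota)$ has the same joint distribution as $(h_\iota)$. Thus $Eh_\iota=g_\iota$ defines an isometry, and conditional expectation gives a left inverse $Fu=\sum|\iota|^{-1}\langle u,g_\iota\rangle h_\iota$ of norm $1$. If the first three numbers decrease fast enough, $FQE$ differs from the multiplier $h_\iota\mapsto m_\iota h_\iota$ by a series of rank-one operators whose norms sum to at most $\eps$. Since $m_{\iota^\pm}=m_\iota\pm\delta_\iota$, this multiplier equals
\[
m_{[0,1)}I+\sum_\iota\delta_\iota(D_{\iota^+}-D_{\iota^-}),\qquad\hbox{where }D_\nu u=1_\nu\Big(u-\frac1{|\nu|}\int_\nu u\Big).
\]
We have $\|D_\nu\|\le2$. Requiring $\sum|\delta_\iota|\le\eps$ therefore gives $\|FQE-m_{[0,1)}I\|\le5\eps$.

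\medskip\noindent
\emph{Case 3: $C[0,1]$.}
By Milutin's theorem we may work on $C(\Delta)$, where $\Delta$ is the Cantor set. For $Q\in\mathcal Q$ and $t\in\Delta$, write
\[
(Qu)(t)=\lambda_Q(t)u(t)+\int u\,d\mu_{Q,t},\qquad\mu_{Q,t}(\{t\})=0.
\]
The functions $t\mapsto\lambda_Q(t)$ and $t\mapsto|\mu_{Q,t}|(O)$, with $O$ clopen, form a countable family of Borel functions. By Lusin's theorem their restrictions to some Cantor set $\Delta_0\subset\Delta$ are all continuous.

Fix $t_0\in\Delta_0$ and a clopen set $O\ni t_0$ with $|\mu_{Q,t_0}|(O)<\eps$ for all $Q\in\mathcal Q$. There is a Cantor set $\Delta_1\subset\Delta_0\cap O$ on which
\[
|\mu_{Q,t}|(O)<\eps,\qquad|\lambda_Q(t)-\lambda_Q(t_0)|<\eps.
\]
Let $\pi:\Delta\to\Delta_1$ be a continuous retraction, and identify $C(\Delta_1)$ with $C(\Delta)$ by a homeomorphism. Then $Eu=1_O\cdot(u\circ\pi)$ and $Fu=u|_{\Delta_1}$ have norm $1$, and they satisfy $FE=I$ and $\|FQE-\lambda_Q(t_0)I\|\le2\eps$.
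\end{proof}

\end{document}
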